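Claude

*Autonomous unpublished manuscript*

Short Communication

# ON THE TYPICAL SIZE OF THE EXACT PENALTY PARAMETER IN OPTIMIZATION OVER THE EFFICIENT SET OF A 0-1 POLYTOPE

## 1. INTRODUCTION

Suppose that the $p$ rows of a matrix $C$ are to be maximized over a polytope $X\subset R^n$ with vertex set $V$, $|V|\ge2$. Write $X_E$ for the efficient set. For a convex function $f$ on $X$ we study the problem

$$f^*:=\max\{f(x):x\in X_E\}.\tag{1.1}$$

Muu and Luc [8] replace it by the convex maximization problem

$$\max\{f(x)-Nr(x):x\in X\},\tag{1.2}$$

where $r(x):=\max\{eC(y-x):Cy\ge Cx,\ y\in X\}$ and $e=(1,\dots,1)$. They prove that there is a finite threshold $N^*$ such that all solutions of (1.2) solve (1.1) if $N>N^*$, and none is efficient if $N<N^*$. For $f(x)=\varphi(Cx)$ they bound $N^*$ by means of the gradient of $\varphi$. For other functions their estimate is essentially $N^*\le\Delta/M_0$, where

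$$\Delta:=\max_Vf-\min_Vf,\qquad M_0:=\min\{r(x):x\in V,\ r(x)>0\}.$$

We ask how large $N^*$ is for typical criteria when $f$ is unrelated to $C$. As in smoothed analysis [12], we take

$$C=\bar C+\sigma G,\tag{1.3}$$

where $\sigma>0$ and $G$ has independent standard normal entries. The data $\bar C$, $X$ and $f$ are arbitrary, but are fixed before $G$ is drawn.

Our main result is that, whenever $V\subset\{0,1\}^n$,

$$P(N^*>T)\le\sqrt{\frac2\pi}\;\frac{n\Delta}{\sigma\sqrt p\;T}\qquad\text{for all }T>0.\tag{1.4}$$

This gives an explicit penalty parameter for any number of criteria, for instance over assignment, matching and spanning tree polytopes. For $n>p$ and $T\to\infty$ the bound is sharp up to the factor $2n/(n-p)$. We also obtain explicit parameters for the convex-concave formulation of [8].

Two examples mark the limits of (1.4). First, $1/M_0$ can be exponentially large with constant probability, even on the cube. Hence (1.4) cannot be derived from a lower bound on $r$ at all inefficient vertices. Second, $N^*$ itself can be exponentially large with constant probability when the coordinates of the vertices take three values instead of two.

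The closest earlier results concern $p=1$. In that case a bound of the order (1.4) follows from the isolating lemma of Beier and Vöcking [1], and Friedlander [4] has refined it by means of the Gaussian width of $V$. For several criteria, the smoothed bounds on Pareto sets in [2, 7, 11] are polynomials whose degree grows with $p$. The analogous constants of linear bilevel programming are hard to verify [5] and exponentially large in the worst case [3]. We know of no earlier bound on $N^*$ for general convex $f$ that stays polynomial as $p$ grows.

We borrow from [4], and the joint work cited there, the translation of the costs towards a vertex. Integration of the Gaussian density along rays appears in Nazarov [9]. The proof in [4] rests on the fact that the optimality cones of the vertices tile the space. With several criteria the corresponding regions overlap, since exponentially many vertices may be efficient at once. Lemma 2.2 overcomes this by letting a penalized problem select the vertex.

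## 2. THE PENALTY THRESHOLD OVER A 0-1 POLYTOPE

We begin with some facts valid for every polytope. The function $r$ is concave and nonnegative on $X$, and its zero set is $X_E$. Thus $X_E$ is a union of faces, both (1.1) and (1.2) have optimal vertices, and

$$N^*=\min\{N\ge0:\ f(x)-Nr(x)\le f^*\ \text{ for all }x\in V\}.\tag{2.1}$$

Every function on $V$ extends to a convex function on $X$, namely its convex envelope.

Let $\Lambda$ be the set of row vectors $\lambda\ge0$ with $\sum\lambda_i=1$. For a nonempty compact set $S\subset\Lambda$ define

$$g(\lambda):=\max_{y\in X}\lambda Cy,\qquad\gamma_S(x):=\min_{\lambda\in S}\,\big(g(\lambda)-\lambda Cx\big).$$

For $x\in X$ and any row vector $\lambda>0$ we have

$$p\,\gamma_\Lambda(x)\le r(x)\le\frac{g(\lambda)-\lambda Cx}{\min_i\lambda_i}.\tag{2.2}$$

The second inequality is immediate. For the first, the minimax theorem gives $y\in X$ such that every component of $C(y-x)$ is at least $\gamma_\Lambda(x)\ge0$. In particular, each efficient point maximizes $\lambda Cx$ for some $\lambda\in\Lambda$.

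In the rest of this section and in Section 3 we assume $V\subset\{0,1\}^n$. Let $|\cdot|$ be the Euclidean norm and let $h\ge1$ be the least value of $|x-w|^2$ for distinct $x,w\in V$. Fix a point $o$ equidistant from all vertices and put

$$W:=E\max\Big\{0,\ \max_{x\in V}\xi\cdot(x-o)\Big\},$$

where $\xi$ is standard normal in $R^n$. The choice $o=(\frac12,\dots,\frac12)$ gives $W\le\frac12E\|\xi\|_1=n/\sqrt{2\pi}$. Hence (1.4) is contained in the following result.

**Proposition 2.1.** *Let $V\subset\{0,1\}^n$, let $f$ be a fixed convex function on $X$, and let $C$ be given by (1.3). Then for all $T>0$*

$$P(N^*>T)\le\frac{2W\Delta}{h\sigma\sqrt p\;T}.$$

To prepare the proof, let $z$ be the average of the rows of $C$, and let $C^0$ be obtained by subtracting $z$ from each row. Then $z$ is independent of $C^0$, and it is Gaussian with some mean $\bar z$ and covariance $\tau^2I$, where $\tau=\sigma/\sqrt p$. We condition on $C^0$. Note that $\lambda C=\lambda C^0+z$ for $\lambda\in\Lambda$.

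Fix $S$ and define the *margin* of $x\in V$ by

$$m_x(z):=\max_{\lambda\in S}\ \min_{w\in V\setminus\{x\}}\frac{(\lambda C^0+z)\cdot(x-w)}{|x-w|^2}.$$

Then $m_x\ge0$ if and only if $x$ maximizes $\lambda Cx$ for some $\lambda\in S$. Put $f_S:=\max\{f(x):x\in V,\ m_x\ge0\}$. If $m_x<0$, then for every $\lambda\in S$ some vertex $w$ satisfies $\lambda C(w-x)\ge h|m_x|$. Writing $t_+=\max\{t,0\}$, we obtain

$$\gamma_S(x)\ge h\,(-m_x)_+\qquad(x\in V).\tag{2.3}$$

Let $u_x:=2(x-o)\ne0$. For $x,y,w\in V$ we have

$$u_y\cdot(y-w)=|y-w|^2,\qquad u_x\cdot(y-w)=|y-w|^2-2(y-x)\cdot(y-w)\le|y-w|^2.$$

The first identity follows from $|y-o|=|w-o|$. The inequality holds because $(y_j-x_j)(y_j-w_j)\ge0$ for numbers in $\{0,1\}$. Consequently, for $s\ge0$,

$$m_x(z+su_x)=m_x(z)+s,\qquad m_y(z+su_x)\le m_y(z)+s.\tag{2.4}$$

**Lemma 2.1.** *Given Borel sets $B_x\subset R^n$, $x\in V$, put $I_x(z'):=\{s\ge0:z'-su_x\in B_x\}$. Suppose that for every $z'\in R^n$ the Lebesgue measures of the sets $I_x(z')$ have sum at most $\ell$. Then $P(z\in\bigcup_xB_x)\le2W\ell/\tau$.*

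*Proof.* Let $\rho$ be the density of $z$ and put

$$\omega(z'):=\tau^{-2}\rho(z')\max\Big\{0,\ \max_{y\in V}u_y\cdot(z'-\bar z)\Big\}.$$

Then $\int\omega=2W/\tau$, and $-u_x\cdot\nabla\rho\le\omega$ for each $x$. Integration along a ray gives $\rho(z)\le\int_0^\infty\omega(z+su_x)\,ds$. Therefore

$$\sum_x\int_{B_x}\rho\,dz\le\sum_x\int_0^\infty\!\!\int_{B_x}\omega(z+su_x)\,dz\,ds=\int\omega(z')\sum_x\operatorname{meas}I_x(z')\,dz'\le\frac{2W\ell}\tau.\qquad\square$$

**Lemma 2.2.** (i) *Let $\emptyset\ne U\subset V$ be fixed and let $M:=\max_{x\in U}m_x$. Then $P(M\in I)\le2W\ell/\tau$ for every interval $I$ of length $\ell$.*

(ii) *Let $K>0$. With probability at least $1-2W\Delta/(\tau K)$,*

$$f(x)-K(-m_x)_+\le f_S\quad\text{for all }x\in V.\tag{2.5}$$

*Proof.* Order $V$ arbitrarily, so that each function on a subset of $V$ has a *first* maximizer.

(i) Let $B_x$ consist of those $z$ for which $M(z)\in I$ and $x$ is the first maximizer of the margin over $U$. Suppose that $z'=z+su_x$ with $z\in B_x$ and $s\ge0$. By (2.4), $x$ is also the first maximizer at $z'$, and $M(z')=M(z)+s$. So $z'$ determines $x$ and confines $s$ to the interval $M(z')-I$. Lemma 2.1 now applies.

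(ii) Define

$$\Phi_x(z,s):=f(x)-K\,(s-m_x(z))_+.$$

Let $B_x$ consist of those $z$ for which (2.5) fails and $x$ is the first maximizer of $y\mapsto\Phi_y(z,0)$ over $V$. For such $z$ we have $\Phi_x(z,0)>f_S\ge\min_Vf$, and hence $m_x(z)<0$.

Fix $z'$. Let $s\in I_x(z')$ and $z=z'-su_x$. By (2.4),

$$\Phi_x(z',s)=\Phi_x(z,0),\qquad\Phi_y(z',s)\le\Phi_y(z,0)\ \ (y\in V),\qquad m_x(z')<s.$$

Thus $x$ is the first maximizer of $y\mapsto\Phi_y(z',s)$. It follows that the sets $I_x(z')$ are pairwise disjoint. Now consider

$$\psi(s):=\max\Big\{\min_Vf,\ \max_{y\in V}\Phi_y(z',s)\Big\}.$$

This function is continuous, piecewise linear and nonincreasing, and its values lie in an interval of length $\Delta$. At a point $s\in I_x(z')$ it is touched from below by $\Phi_x(z',\cdot)$, whose derivative there is $-K$. Hence $\psi'=-K$ on $\bigcup_xI_x(z')$, except at finitely many points. This union therefore has measure at most $\Delta/K$, and Lemma 2.1 applies with $\ell=\Delta/K$. $\square$

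*Proof of Proposition 2.1.* Take $S=\Lambda$. A vertex with $m_x>0$ is the unique maximizer of some $\lambda Cx$ with $\lambda\in\Lambda$, so it is efficient. By Lemma 2.2(i), almost surely no margin is zero. Hence $f_\Lambda\le f^*$ almost surely.

Apply Lemma 2.2(ii) with $K=phT$. By (2.2), (2.3) and (2.5),

$$f(x)-Tr(x)\le f(x)-phT(-m_x)_+\le f^*\quad\text{for all }x\in V,$$

except with probability $2W\Delta/(\tau phT)$. By (2.1) these inequalities give $N^*\le T$. It remains to note that $\tau p=\sigma\sqrt p$ and to average over $C^0$. $\square$

**Remarks.** (a) Only $z$ had to be random. It is enough to add one and the same Gaussian linear form, with covariance $\tau^2I$, to all the criteria.

(b) If $R=|x-o|$ for $x\in V$, the standard bound for Gaussian maxima gives $W\le R\sqrt{2\log(|V|+1)}$. For the $k\times k$ assignment polytope, with $o$ its barycentre, we have $h=4$ and $W\le k\sqrt{2\log k}$, although $n=k^2$.

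(c) Proposition 2.1 also holds for multiple objective 0-1 programming, where $V$ replaces $X$ in the definitions of efficiency, of $r$ and of both problems. Here one uses the margin

$$m_x=\min_{w\ne x}\max_i\frac{(C(x-w))_i}{|x-w|^2}.$$

It satisfies (2.4) and $r(x)\ge ph(-m_x)_+$, and $m_x>0$ implies efficiency. The proof needs nothing else.

The next result shows that the dependence on $n$, $p$, $\sigma$ and $T$ in (1.4) is correct when $n\ge2p$.

**Proposition 2.2.** *Let $n>p$ and $X=[0,1]^n$. There is a convex function $f$ with $\Delta=1$ such that for all $\sigma,T>0$*

$$\sup_{\bar C}P(N^*>T)\ge\tfrac12\big(1-(1-\alpha)^{n-p}\big),\qquad\alpha:=P\Big(|\xi_1|<\frac1{\sigma\sqrt p\,T}\Big).$$

*As $T\to\infty$, the ratio of the upper bound (1.4) to this lower bound tends to $2n/(n-p)$.*

*Proof.* For a vertex $x$ put $f(x)=1$ if $x_1=\dots=x_p=1$ and $\sum_{j>p}x_j$ is even. Put $f(x)=0$ at the other vertices. Let $e^i$ be the $i$-th unit column vector. For $B>0$ and $i\le p$, let column $i$ of $\bar C$ be $Be^i-(B-\sqrt B)e^T/p$. Let the other columns be zero.

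Consider the event that the numbers $z_j$, $j>p$, are nonzero, an odd number of them are positive, and $p|z_k|<1/T$ for some $k>p$. This event does not depend on $B$, and its probability is the asserted lower bound. Fix $G$ in it and let $B\to\infty$.

An efficient vertex with $x_1=\dots=x_p=1$ maximizes some $\lambda Cx$, $\lambda\in\Lambda$. The first $p$ entries of $\lambda C$ are then nonnegative, which forces $\lambda_i\ge1/p-O(B^{-1/2})$ for all $i$. So $\lambda\to e/p$, and for large $B$ the entry $(\lambda C)_j$ has the sign of $z_j$ for every $j>p$. The sum $\sum_{j>p}x_j$ is then odd. Hence $f^*=0$.

For large $B$ the first $p$ entries of $z=eC/p$ are positive. Take the vertex maximizing $z\cdot x$ and change its $k$-th coordinate. The resulting vertex $x'$ has $f(x')=1$, and $r(x')\le p|z_k|<1/T$ by (2.2). Thus $N^*>T$ for all large $B$, and Fatou's lemma gives the bound. The last assertion follows from $\alpha\sim\sqrt{2/\pi}\,/(\sigma\sqrt p\,T)$. $\square$

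## 3. PARAMETERS FOR THE CONVEX-CONCAVE FORMULATION

The second formulation in [8] is

$$\max\{f(x)-N(g(\lambda)-\lambda Cx):x\in X,\ \lambda\in S\},\tag{3.1}$$

where $S$ is a simplex of positive weights, due to Philip [10], that generates all of $X_E$. Here both $N$ and $S$ are unknown in advance. We instead fix $0<\delta\le1/p$ and take

$$S:=\{\lambda\in\Lambda:\lambda_i\ge\delta\ \text{ for all }i\}.$$

Let $D:=E\max_{i,j}|C^0_{ij}|$.

**Proposition 3.1.** *Under the assumptions of Proposition 2.1 the following hold.*

(i) *For $N>0$, with probability at least $1-2\sqrt p\,W\Delta/(h\sigma N)$, every optimal solution $(x,\lambda)$ of (3.1) satisfies $x\in X_E$ and $f(x)=f_S$.*

(ii) *We have $f_S\le f^*$ and $E(f^*-f_S)\le2\delta p^{3/2}DW\Delta/\sigma$. If $f$ is integer valued on $V$, the same number bounds $P(f_S\ne f^*)$.*

*Proof.* (i) Let $0<N'<N$. By (2.3) and Lemma 2.2(ii) with $K=hN'$, we have $f-N'\gamma_S\le f_S$ on $V$, except with probability $2W\Delta/(\tau hN')$. This inequality extends to $X$ by convexity. Every pair with $g(\lambda)>\lambda Cx$ then has value less than $f_S$ in (3.1), and every other pair has value $f(x)\le f_S$.

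The value $f_S$ is attained. So each optimal pair has $f(x)=f_S$ and $g(\lambda)=\lambda Cx$, and $x$ is efficient because $\lambda>0$. Now let $N'\uparrow N$.

(ii) The inequality $f_S\le f^*$ holds because the weights in $S$ are positive. Condition on $C^0$ and put $s:=p\delta\max_{i,j}|C^0_{ij}|$. For $\lambda\in\Lambda$ the vector $\lambda':=(1-p\delta)\lambda+\delta e$ lies in $S$. The entries of $\lambda'C-\lambda C=-p\delta\lambda C^0$ are at most $s$ in absolute value, and $\|x-w\|_1=|x-w|^2$ for vertices. Hence a vertex with margin at least $s$ relative to $\Lambda$ has nonnegative margin relative to $S$.

It follows that if $f_S<t\le f^*$, then the largest margin relative to $\Lambda$ over the set $\{x\in V:f(x)\ge t\}$ lies in $[0,s)$. For fixed $t$ this has probability at most $2Ws/\tau$, by Lemma 2.2(i). Integrate over $t\in[\min_Vf,\max_Vf]$ and then average over $C^0$. The last assertion is Markov's inequality. $\square$

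## 4. TWO EXPONENTIAL LOWER BOUNDS

Let $p$ be large, and put $q=\lfloor p/2\rfloor$, $n=p+2q+1$ and $\sigma=p^{-2}$. We specify $\bar C$ by naming the columns of $C$ and listing their means.

| Column | Mean | Range |
|---|---|---|
| $c^{i,1}$ | $e^i-e^p$ | $1\le i<p$ |
| $c^{i,2}$ | $e^i-2e^p$ | $1\le i\le q$ |
| $c',\ c''$ | $0$ | |
| $d^i$ | $8e^i-12e^p$ | $1\le i\le q$ |

For these data and $\Delta\le1$, (1.4) gives $N^*=O(p^{5/2})$ at any fixed confidence level over every 0-1 polytope.

**Proposition 4.1.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $p$ and the above $\bar C$ and $\sigma$:*

(i) *for $X=[0,1]^n$ we have $P(M_0\le2^{-p/4})\ge c_0$;*

(ii) *there are a polytope $X$ with vertices in $\{-1,0,1\}^n$ and a convex function $f:X\to[0,1]$, neither depending on $G$, such that $P(N^*\ge2^{p/4})\ge c_0$.*

*Proof.* Let $\Theta:=\{1,2\}^q\times\{1\}^{p-q}$. For $t\in\Theta$ let $J_t$ be the set of indices of the $p+1$ columns $c',c''$ and $c^{i,t_i}$, $i<p$. Let $C_t$ be the submatrix formed by these columns. We first show that, with constant probability, a positive weight vector nearly annihilates one of the matrices $C_t$.

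With probability tending to 1, all entries of $\sigma G$ outside $c',c''$ are at most $1/(100p)$ in absolute value. Fix such entries. By the contraction principle in the maximum norm, the equations

$$\lambda_p=1,\qquad\lambda c^{i,t_i}=0\quad(i<p)$$

have a unique solution $\lambda^t$. It satisfies $\|\lambda^t-t\|_\infty\le\|\lambda^t\|_\infty/100$. Hence $\|\lambda^t-t\|_\infty<1/40$ and $|\lambda^t|^2\le5p$.

Suppose that $t$ and $t'$ differ in $k$ places, $1\le k\le q$. If $t_i=t'_i$ and $t_j\ne t'_j$, then $|\lambda^t_i\lambda^{t'}_j-\lambda^t_j\lambda^{t'}_i|\ge\frac12$. There are $k(p-k)\ge kp/2$ such pairs. By Lagrange's identity, the angle $\theta$ between $\lambda^t$ and $\lambda^{t'}$ satisfies $\sin^2\theta\ge k/(200p)$.

Put $\eta=2^{-q/2}$. Let $H_t$ be the event that $|\lambda^tc'|$ and $|\lambda^tc''|$ are both at most $\sigma\eta|\lambda^t|$. The normal densities in one and two dimensions give

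$$\frac{\eta^2}5\le P(H_t)\le\eta^2,\qquad P(H_t\cap H_{t'})\le\Big(\frac{4\eta^2}{2\pi\sin\theta}\Big)^2\le\frac{200p\,\eta^4}k.$$

Moreover,

$$\sum_{k=1}^q\binom qk\frac1k\le2\sum_{k=0}^q\binom qk\frac1{k+1}\le\frac{2^{q+2}}{q+1}\le\frac{8\cdot2^q}p.$$

So the number $Z$ of events $H_t$ that occur satisfies $EZ\ge1/5$ and $EZ^2\le1601$. Hence $P(Z>0)\ge(EZ)^2/EZ^2$ is bounded below by an absolute constant. For large $p$, the event $H_t$ implies

$$|\lambda^tc'|+|\lambda^tc''|\le2\sigma\eta\sqrt{5p}\le\tfrac12\,2^{-p/4}.\tag{4.1}$$

(i) Suppose that (4.1) holds for $t$. Consider a face of the cube obtained by fixing the coordinates outside $J_t$ at values that maximize $\lambda^tCx$. By (2.2) and (4.1), $r\le2^{-p/4}$ on this face.

Almost surely every $C_t$ has rank $p$, so $Cv=e^T$ for some $v$ supported on $J_t$. Take the vertex $x$ of the face which, for $j\in J_t$, has $x_j=0$ exactly when $v_j>0$. For small $\varepsilon>0$ the point $x+\varepsilon v$ is feasible and dominates $x$. Hence $0<r(x)\le2^{-p/4}$.

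(ii) Consider the following system in $a=(a_0,\dots,a_p)$:

$$a_0\le a_1,\qquad0\le a_j-(a_1+\dots+a_{j-1})\le a_0\quad(2\le j\le p).\tag{4.2}$$

Write it as $a\cdot w\le0$ for all $w\in Q$, where $Q\subset\{-1,0,1\}^{p+1}$ consists of its coefficient vectors and the origin. All inequalities in (4.2) can be satisfied strictly, so the origin is a vertex of $\operatorname{conv}Q$.

Every solution of (4.2) has $0\le a_0\le a_1\le2^{2-p}a_p$, and $|a_{j+1}-2a_j|\le a_0$ for $2\le j<p$. Put $\mu_0=\mu_1=0$ and $\mu_j=2^{j-p}$ for $j\ge2$. Backward induction on $j$ gives

$$\|a-a_p\mu\|_\infty\le2^{2-p}a_p.\tag{4.3}$$

For $t\in\Theta$ and $w\in Q$ define $x(t,w)\in\{-1,0,1\}^n$ as follows. Its coordinates in $J_t$ form the vector $w$. Its coordinate belonging to $d^i$ is $t_i-1$. Its other coordinates are zero.

Let $X$ be the convex hull of these points. Fixing the coordinates of the $d^i$ at 0-1 values defines a face of $X$ that is a copy of $\operatorname{conv}Q$. So each $x(t,0)$ is a vertex of $X$. Let $f$ be the convex envelope of the function equal to 1 at these $2^q$ vertices and to 0 at all other vertices.

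Suppose that (4.1) holds for $t$, and compare $x(t',w)$ with $x(t,0)$ under the objective $\lambda^tCx$. An index $i<p$ with $t_i'=t_i$ contributes nothing to the difference. An index with $t'_i\ne t_i$ contributes at most $2$ through $c^{i,t_i'}$ and at most $-3$ through $d^i$. The columns $c',c''$ contribute at most $\frac12\,2^{-p/4}$. By (2.2),

$$r(x(t,0))\le2^{-p/4}.\tag{4.4}$$

It remains to show that, with probability tending to 1, none of the vertices $x(t,0)$ is efficient. For this we drop the conditioning. If $x(t,0)$ is efficient, then $a=\lambda C_t$ solves (4.2) for some $\lambda$ with $|\lambda|=1$. With probability tending to 1, all columns of all the $C_t$ have norm at most 3, so that $a_p\le3$.

Let the columns of $\Pi$ be an orthonormal basis of $\mu^\perp$. By (4.3),

$$|\lambda C_t\Pi|\le\beta:=12\sqrt{p+1}\;2^{-p}.$$

Since $|\lambda_i|\ge p^{-1/2}$ for some $i$, some row of $C_t\Pi$ lies within $\sqrt p\,\beta$ of the span of the other rows. But $C_t\Pi$ is a square matrix with independent normal entries of variance $\sigma^2$. For a given $t$ and a given row, this event therefore has probability at most $\sqrt p\,\beta/\sigma$. The sum over all rows and all $t$ is at most

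$$2^qp^{3/2}\beta/\sigma=O(p^42^{-p/2}).$$

Thus $f^*=0$ with probability tending to 1. Together with (2.1) and (4.4), this proves (ii). $\square$

**Remark.** Part (i) shows that $f$ must be chosen independently of $G$ in Proposition 2.1. Indeed, if $f$ equals 1 at a vertex attaining $M_0$ and 0 at the other vertices, then $N^*=1/M_0$. Part (ii) has no counterpart for one criterion, where isolation extends from 0-1 vectors to bounded integer vectors with only a polynomial loss [6].
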